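\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{Memory cost of awareness in majority consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node in a consensus protocol is \emph{aware} if its estimate of the majority bit can never change again. We ask how much memory awareness takes when communication is free. We use the model of Fanti, Holden, Peres and Ranade: $n$ anonymous nodes with $s$ states each call uniformly random partners, the protocol may depend on $n$, and each bit is initially held by a constant fraction of the nodes. These authors showed that awareness requires $\log\log n-O(1)$ states with Poisson clocks. With synchronous steps their lower bound is only $\log\log\log n-O(1)$, while their protocol uses order $(\log\log n)^2$ states. We show that the triple logarithm is the truth, including the leading constant. If the majority has a constant advantage, then with $(1+o(1))\log\log\log n$ states all nodes can halt with the correct bit, with high probability, in the optimal $O(\log\log n)$ steps. Given polynomial time, the same memory suffices for a majority of one vote. With Poisson clocks, $\log\log n+O(1)$ states suffice. The synchronous protocols rest on a counter that no single node can store: its digits are recorded in the set of occupied states.
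\end{abstract}

\section{Introduction}

Nodes with a bounded number of states can agree on their majority bit, but they cannot find out that they have done so. This matters whenever the outcome is used for something irreversible, such as switching off a radio. Fanti, Holden, Peres and Ranade \cite{FHPR20} call a state \emph{aware} if a node in that state will never revise its answer. They use awareness as a step towards protocols with a linear number of communications.

Here we study awareness for its own sake. \emph{If communication is free, how many states does a node need in order to commit to the majority bit?}

For synchronous networks there is a tempting answer. No node can safely commit before time about $\log\log n$. A randomized timer with few states goes off early at some node, and a node that counts the steps itself needs about $\log\log n$ states. The lower bound in \cite{FHPR20} is exponentially smaller than this, because its proof allows the set of occupied states to run through all $2^s$ possible values. We show that this is no weakness of the proof. A population can use the set of occupied states as a reliable memory of $(1-o(1))s$ bits, although each node stores only $\log s$ bits.

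\vspace{0.05in}
\noindent\textbf{Model}
Full definitions are in Section \ref{sec:model}. Each of $n$ nodes starts with a bit and has $s$ possible states. Let $p>1/2$ be the fraction of the nodes that start with the majority bit. Depending on its state, a node may call a uniformly random other node, and two connected nodes update their states by a deterministic rule. In the \emph{asynchronous} model a node acts at the rings of its own Poisson clock. In the \emph{synchronous} model all nodes act at integer times, and calls can collide. \emph{Terminal consensus} means that all nodes have halted with the majority bit as their answer. We fix $\eps\in(0,1/4)$. Protocols may depend on $n$ and $\eps$, and implicit constants may depend on $\eps$. Logarithms are in base $2$, and w.h.p.\ means with probability tending to $1$ as $n\to\infty$.

\subsection{Main results}

Our starting point is the following known lower bound.

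\begin{theorem}[Lower bounds, {\cite[Theorems 4 and 5]{FHPR20}}]\label{thm:lower}
There is a constant $C=C(\eps)$ with the following property. Suppose that a protocol reaches consensus with probability greater than $1/2$, for both values of the majority bit and all $p\in[1/2+\eps,1-\eps]$. If it is asynchronous and $s<\log\log n-C$, or synchronous and $s<\log\log\log n-C$, then w.h.p.\ no node is ever in an aware state.
\end{theorem}

Our main theorem matches the synchronous bound.

\begin{theorem}[Upper bound, synchronous model]\label{thm:main}
There is a synchronous protocol with $s=(1+o(1))\log\log\log n$ states which, for $p\in[1/2+\eps,1-\eps]$, w.h.p.\ reaches terminal consensus within $O(\log\log n)$ steps.
\end{theorem}

The running time is optimal up to a constant factor, even among protocols with unlimited memory (Section \ref{sec:outline-lower}). If we allow more time, the advantage of the majority becomes irrelevant.

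\begin{theorem}[Arbitrary advantage, synchronous model]\label{thm:exact}
There is a synchronous protocol with $s=(1+o(1))\log\log\log n$ states which, for $p\in(1/2,1-\eps]$, w.h.p.\ reaches terminal consensus within $n^{O(1)}$ steps.
\end{theorem}

The asynchronous lower bound is also sharp. This is much easier, and combines known ideas.

\begin{prop}[Upper bound, asynchronous model]\label{prop:async}
There is an asynchronous protocol with $s\le\log\log n+56$ states which, for $p\in(1/2,1-\eps]$, w.h.p.\ reaches terminal consensus in finite time.
\end{prop}

\begin{coro}\label{cor}
The least number of states with which terminal consensus can be reached w.h.p.\ is
\[
(1+o(1))\log\log\log n\quad\text{(synchronous)},\qquad \log\log n+O(1)\quad\text{(asynchronous)}.
\]
This holds whether $p$ ranges over $[1/2+\eps,1-\eps]$ or over $(1/2,1-\eps]$. It also holds if we only require consensus together with one aware node.
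\end{coro}

Thus synchrony reduces the number of states needed for awareness exponentially. It also separates awareness from cheap communication. Synchronous consensus needs $\Omega(ns^{-1}\log\log n)$ calls \cite[Theorem 5]{FHPR20}, so linear cost requires $\Omega(\log\log n)$ states, exponentially more than awareness does. The protocol of Theorem \ref{thm:main} makes $O(n\log\log n)$ calls, which is within a factor $O(\log\log\log n)$ of the minimum for its memory. Our results are asymptotic, and the $o(1)$ terms decay very slowly; see \eqref{eq:m}.

\subsection{Related work}

The closest work is \cite{FHPR20}, from which we take the model, the notion of awareness and the lower bounds. Table \ref{tab} compares the results. The protocols of that paper have linear communication cost, which ours do not. Br\^anzei and Peres \cite{BP21} determined the order of the asynchronous communication cost below the awareness threshold; their protocol does not halt.

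\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Model & Necessary \cite{FHPR20} & Sufficient \cite{FHPR20} & Sufficient (this paper)\\ \hline
Synchronous & $\log\log\log n-O(1)$ & $O((\log\log n)^2)$ & $(1+o(1))\log\log\log n$\\ \hline
Asynchronous & $\log\log n-O(1)$ & $O((\log\log n)^3)$ & $\log\log n+O(1)$\\ \hline
\end{tabular}
\caption{States per node for terminal consensus when $p\in[1/2+\eps,1-\eps]$.}\label{tab}
\end{table}

In asynchronous population protocols with few states, every reachable state quickly appears in large numbers \cite{Dot14,AAE17}. Doty and Eftekhari \cite{DE19} used this to rule out delayed termination for protocols that do not depend on $n$ and start from dense configurations. On the positive side, G\k asieniec and Stachowiak \cite{GS18} select a polynomially small group of nodes by squaring a density about $\log\log n$ times, with separate states for each squaring. G\k asieniec, Grodzicki and Stachowiak \cite{GGS26} use a version in which unsuccessful nodes return to the bottom level. They show that $\Theta(\log\log n)$ states are necessary and sufficient for asynchronous clocks that recover from arbitrary configurations. Proposition \ref{prop:async} uses this resetting hierarchy.

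Synchronous clocks with very short messages are known \cite{BKN17}, but there each node stores the whole time. Bournez, Cohen and Rabie \cite{BCR16} spread a tape over asynchronous agents that carry identifiers. We know of no earlier terminating majority protocol in the present setting with $o(\log\log n)$ states.

Several of our components are standard. Splitting the population into roles, so that state counts add instead of multiplying, is used for example in \cite{AAG18}. Alternating an agreement test with a copying phase comes from \cite{BFGK16,GP16}. Cancelling opposite votes is the basis of exact majority protocols \cite{DV12}, and waiting for several consecutive meetings with a rare node goes back to \cite{AAD06}. Constant-weight codes are the classical way to detect one-sided errors \cite{Fre62}. The new ingredient is the clock of Section \ref{sec:clock}, a population analogue of the delay-line memories of early computers.

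\vspace{0.05in}
\noindent\textbf{Outline}
Section \ref{sec:model} defines the model, and Section \ref{sec:outline} explains the ideas. Section \ref{sec:clock} constructs the clock. Theorem \ref{thm:main}, Theorem \ref{thm:exact} and Proposition \ref{prop:async} are proved in Sections \ref{sec:fast}, \ref{sec:exact} and \ref{sec:async}.

\section{The model}\label{sec:model}

A protocol has a set $\cS$ of $s$ states, a subset $\cS'$ of calling states, and maps
\[
\Lambda=(\Lambda_1,\Lambda_2):\cS'\times\cS\to\cS^2,\qquad \Lambda':\cS\to\cS.
\]
The initial state of a node is determined by its initial bit, and every state carries a \emph{belief bit}. When a caller in state $\sigma$ is connected to a node in state $\sigma'$, their new states are $\Lambda_1(\sigma,\sigma')$ and $\Lambda_2(\sigma,\sigma')$. The target of each call is uniform among the other $n-1$ nodes, independently of everything else. Nodes have no private randomness.

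\vspace{0.05in}
\noindent\textbf{Asynchronous model}
The nodes have independent Poisson clocks of rate one. At a ring, a node with state in $\cS'$ makes a call, which is always connected. A node with any other state applies $\Lambda'$.

\vspace{0.05in}
\noindent\textbf{Synchronous model}
At each step the nodes with states in $\cS'$ call, and the others \emph{listen}. A call to another caller is rejected. A listener that receives calls is connected to one of its callers, chosen uniformly. Every node left unconnected applies $\Lambda'$.

\vspace{0.05in}
\noindent\textbf{Awareness}
\emph{Consensus} is reached if, from some time on, all belief bits equal the majority bit. A state is \emph{aware} if no sequence of transitions can change the belief bit of a node in that state. A state is \emph{terminal} if it is not a calling state and no transition changes it. \emph{Terminal consensus} is reached when all nodes are in terminal states whose belief bit is the majority bit. Our protocols have two terminal states, and the belief bits of the other states play no role.

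\vspace{0.05in}
Throughout, $n$ is sufficiently large and
\[
L=\log\log n,\qquad \lambda=\log L.
\]
Most of our synchronous estimates come from the following lemma.

\begin{lemma}\label{lem:conn}
Condition on the history before a synchronous step. Let $X$ be a set of at least $xn$ callers and $Y$ a set of at least $yn$ listeners, where $xy\ge n^{-1/4}$. With probability at least $1-\exp(-\sqrt n/288)$, at least $xyn/4$ connections are made between $X$ and $Y$.
\end{lemma}

\begin{proof}
Count the nodes of $X$ whose target lies in $Y$ and receives no other call. The mean is at least $xyn(1-\frac1{n-1})^{n-2}\ge xyn/3$. Changing one target changes the count by at most $2$. By McDiarmid's inequality, a deviation of $xyn/12$ below the mean has probability at most $\exp(-(xy)^2n/288)$.
\end{proof}

We apply the lemma at most polynomially many times in any proof, so w.h.p.\ all applications succeed.

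\section{Proof outlines}\label{sec:outline}

\subsection{What the lower bound demands}\label{sec:outline-lower}

We recall the synchronous argument of \cite[Section 6.2]{FHPR20}, since it dictates the form of our protocol. Let $A(0)$ consist of the two initial states, and let
\[
A(t+1)=\Lambda'(A(t))\cup\{\Lambda_j(\sigma,\sigma'):\ j\in\{1,2\},\ \sigma\in A(t)\cap\cS',\ \sigma'\in A(t)\setminus\cS'\}.
\]
Every state occupied at time $t$ belongs to $A(t)$.

Put $a_t=4(\eps/4)^{2^t}$, and choose $C$ so that $a_t\ge n^{-1/8}$ for $t\le L-C$. Suppose that each state of $A(t)$ is held by at least $a_tn$ nodes. Then w.h.p.\ each state of $A(t+1)$ is held by at least $a_t^2n/4=a_{t+1}n$ nodes. For values of $\Lambda$ this is Lemma \ref{lem:conn}. For values of $\Lambda'$ it follows from McDiarmid's inequality, since a call to a node in the caller's own state is rejected, and a listener receives no call with probability at least $1/3$. The failure probabilities are superpolynomially small.

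So until time $L-C$ all of $A(t)$ is occupied, whichever bit is the majority. None of these states can be aware in a correct protocol. This gives the time lower bound mentioned after Theorem \ref{thm:main}. Moreover $A(t+1)$ is a function of $A(t)$, so every state that ever appears does so by time $2^s$. Awareness therefore requires $2^s\ge L-C$.

To match this bound, the sets $A(t)$ must behave like a counter with $2^{(1-o(1))s}$ values.

\subsection{Counting with occupied states}

We store one bit in each of about $\lambda$ states, according to whether the state is occupied. There are three obstacles.

\vspace{0.05in}
\noindent\textbf{Erasing}
An instruction to leave a state would not reach every node in that state. We therefore make erasure the default. The nodes that store the bits, called \emph{carriers}, move around a ring of states, one position per step. Once per revolution a carrier must obtain permission to stay on the ring. To erase a bit, the other nodes withhold permission.

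\vspace{0.05in}
\noindent\textbf{Reading}
A node can learn that a state is occupied, but it cannot learn that a state is empty. We group the bits into words of length $\ell$ with exactly $\ell/2$ ones. A node that has heard of $\ell/2$ ones knows the word with certainty, and a node that has heard of fewer does not act. As $\ell\to\infty$, this encoding wastes a vanishing fraction of the states.

\vspace{0.05in}
\noindent\textbf{Keeping states populated}
Each operation succeeds for only a fraction of the nodes involved. The nodes that read and write, called \emph{heads}, process one word every $\ell^3$ steps and spend the intervening time spreading what they have read. We arrange the words so that each is rewritten after $\ell^2$ revolutions. Its population has then shrunk by a factor at most $e^{O(\ell^2)}$, and $\ell^3$ steps of spreading repair this loss.

\subsection{From a clock to consensus}

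The clock never goes off early, in any execution. For Theorem \ref{thm:main}, the heads use the waiting time to run a constant-memory process that repeatedly squares the density of wrong opinions. For Theorem \ref{thm:exact}, they use the clock to stop a squaring process at the moment when the density of survivors is polynomially small. Meetings with the survivors then provide a polynomially long delay, during which opposite votes cancel.

\section{A synchronous clock for $s=(1+o(1))\log\log\log n$}\label{sec:clock}

In this section $p\in(1/2,1-\eps]$, so each bit is initially held by at least $\eps n$ nodes.

\subsection{The protocol}

Define
\[
\ell=2\Big\lceil\frac{\log\lambda}{20}\Big\rceil,\qquad u=\ell^2,\qquad \tau=\ell u.
\]
Let $\Sigma$ be the family of subsets of $\{0,\dots,\ell-1\}$ of size $\ell/2$, and let $Q=|\Sigma|-1$. We identify $\Sigma$ with the digits $0,\dots,Q-1$ together with an end marker $\star$. Let $q$ be the least positive integer with $q\equiv1\pmod u$ and $Q^q\ge L$, and let $m=\ell q$. Since $|\Sigma|\ge2^\ell/(\ell+1)$, we have $\log Q=\ell-O(\log\ell)$, and hence
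\begin{equation}\label{eq:m}
m=\lambda+O\Big(\frac{\lambda\log\log\lambda}{\log\lambda}\Big).
\end{equation}

\paragraph{The counter}
For a digit $x$ and a carry $c\in\{0,1\}$, set
\[
\delta(x,c)=\big((x+c)\bmod Q,\ \lfloor(x+c)/Q\rfloor\big),\qquad \delta(\star,0)=(\star,1),\qquad \delta(\star,1)=\text{alarm}.
\]
Given $x_0,\dots,x_{q-1}\in\Sigma$ and $(y_0,c_0)\in\Sigma\times\{0,1\}$, define
\begin{equation}\label{eq:counter}
x_{k+q}=y_k,\qquad (y_{k+1},c_{k+1})=\delta(x_k,c_k)
\end{equation}
until the alarm occurs. Suppose that $x_0=\dots=x_{q-1}=0$ and $(y_0,c_0)=(\star,1)$. Then $(x_k)$ lists the $q$-digit base-$Q$ expansions of $0,1,2,\dots$, least significant digit first, each followed by $\star$. The alarm occurs at $k=(q+1)Q^q-1$.

The clock has an integer parameter $J$ with $1\le J\le L$. By starting partway through the run just described, we fix initial data for which the alarm in \eqref{eq:counter} occurs at $k=J-1$.

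\paragraph{Set-up phase}
This phase has $u+2$ steps, during which all nodes remember the step number and their initial bit.
\begin{enumerate}
\item In the first step the nodes with bit $0$ call. Both nodes of each connection become \emph{carriers}, and all other nodes become \emph{heads}. The \emph{class} of a head is its initial bit.
\item In the next $u$ steps the carriers call and the heads listen. A node is \emph{marked} if it is connected in all these steps. Its \emph{address} is the list of initial bits of its first $d=\lceil(\log m)/2\rceil\le u$ partners.
\item In the last step the carriers call again. If a marked carrier is connected to a marked head, it reads the concatenation of their addresses as an integer $z\in[0,4^d)$. It enters the state $R_z$ if
\[
z\in\{(k\tau+i)\bmod m:\ 0\le k<q,\ i\in x_k\}.
\]
Every other carrier becomes \emph{blank}.
\end{enumerate}

\paragraph{Running phase}
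Number the remaining steps $t=0,1,\dots$. \emph{Period} $k$ consists of steps $k\tau,\dots,k\tau+\tau-1$, and \emph{window} $k$ consists of the first $\ell$ of these.

A carrier is blank or is in one of the states $R_0,\dots,R_{m-1}$. It stores nothing else, and it calls at every step.

A head stores its class, whether it is marked, its \emph{phase} $t\bmod\tau$, a set $W\subset\{0,\dots,\ell-1\}$, an alarm flag, and at most one \emph{message} from $\Sigma\times\{0,1\}$. Initially $W=\emptyset$ and the message is $(y_0,c_0)$. Heads of class $0$ call at even steps, and heads of class $1$ call at odd steps. Since $\tau$ is even, the phase determines the parity. The rules are as follows.
\begin{enumerate}
\item \emph{Shift.} A carrier in $R_z$ with $z\ge1$ moves to $R_{z-1}$, whether or not it is connected.
\item \emph{Keep or erase.} A carrier in $R_0$ moves to $R_{m-1}$ if it is connected to a head with phase at least $\ell$. Otherwise it becomes blank.
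\item \emph{Read.} A head with phase $i<\ell$ that is connected to a carrier in $R_0$ adds $i$ to $W$.
\item \emph{Write.} A blank carrier moves to $R_{m-1}$ if it is connected to a marked head with a message $(y,c)$ and a phase $i\in y$. Otherwise it stays blank.
\item \emph{Share.} Two connected heads replace their sets $W$ by the union. If only one of them has a message, the other copies it.
\item \emph{Compute.} At the end of a period, a head is \emph{complete} if it has a message $(y,c)$ and $|W|=\ell/2$. A complete head takes $\delta(W,c)$ as its new message, unless this value is the alarm. In that case it drops its message and \emph{raises the alarm}, by setting its flag permanently. Incomplete heads drop their messages. All heads reset $W$ to $\emptyset$.
\end{enumerate}

\subsection{Analysis}

Let $\gamma=\eps^2/4$ and $\kappa=\gamma/8$. Note that $\kappa^{O(u)}=n^{-o(1)}$, so all the sets below are large enough for Lemma \ref{lem:conn}. Our goal is the following statement.

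\begin{prop}\label{prop:clock}
The clock has the following properties.
\begin{itemize}
\item[(a)] It uses $(1+o(1))\lambda$ states, even if each head is given an extra register of bounded size.
\item[(b)] In every execution, no head raises the alarm before the end of period $J-1$.
\item[(c)] Let $X$ be a set of at least $n^{0.9}$ heads of one class, determined by the history up to the middle of period $J-1$. Then w.h.p.\ at least $\kappa^\ell|X|$ members of $X$ raise the alarm at the end of that period.
\end{itemize}
\end{prop}

For (a), the running phase uses $m+1$ carrier states and $O(\tau4^\ell)=O(\lambda^{1/5}\log^3\lambda)$ head states. The set-up phase uses $O(u2^d)=O(\lambda^{1/2}\log^2\lambda)$ states. Now apply \eqref{eq:m}.

To prove (b) and (c), we follow the carriers in a moving frame. For $z\in\mathbb Z/m\mathbb Z$, let \emph{track} $z$, just before step $t$, be the set of carriers in state $R_{(z-t)\bmod m}$. Track $z$ can change only at steps $t\equiv z\pmod m$, when its members are in $R_0$. Outside a window it can only lose members. In a window it loses all its members and may be refilled by rule 4.

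Window $k$ acts on the tracks $k\tau+i$ for $0\le i<\ell$. We have $\tau=\ell u$, $m=\ell q$ and $\gcd(u,q)=1$. Therefore
\begin{equation}\label{eq:tracks}
\text{windows $k$ and $k'$ act on the same tracks if $k\equiv k'\ (\mathrm{mod}\ q)$, and on disjoint tracks otherwise.}
\end{equation}

\begin{lemma}\label{lem:sound}
In every execution, the following hold for all $k<J$.
\begin{itemize}
\item[(i)] At the start of window $k$, track $k\tau+i$ is empty for each $i\in\{0,\dots,\ell-1\}\setminus x_k$.
\item[(ii)] During period $k$, every set $W$ is contained in $x_k$, and every message equals $(y_k,c_k)$.
\end{itemize}
In particular, a head that is complete at the end of period $k$ computes $\delta(x_k,c_k)$.
\end{lemma}

\begin{proof}
The last assertion follows from (ii), since $W\subset x_k$ and $|W|=\ell/2$ force $W=x_k$. We prove (i) and (ii) by induction on $k$.

For $k<q$, (i) follows from the set-up and \eqref{eq:tracks}. For $k\ge q$, the last window that acted on these tracks was window $k-q$. It emptied them, and by induction it refilled only those with $i\in y_{k-q}=x_k$. This proves (i).

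By (i), rule 3 adds only elements of $x_k$ to $W$, and rule 5 preserves the inclusion $W\subset x_k$. The messages at the start of period $k$ are correct by construction if $k=0$, and by the last assertion for $k-1$ otherwise. During the period they are only copied.
\end{proof}

This proves Proposition \ref{prop:clock}(b). It remains to show that the information does not die out.

\begin{lemma}\label{lem:setup}
W.h.p.\ the set-up phase has the following outcome.
\begin{itemize}
\item[(i)] Each initial bit is held by at least $\gamma n$ heads and at least $\gamma n$ carriers.
\item[(ii)] Each address is held by at least $\kappa^{u+1}n$ marked carriers, and by at least $\kappa^{u+1}n$ marked heads of each class.
\item[(iii)] There are at most $\gamma n/m$ marked heads.
\end{itemize}
On this event at least $\gamma n$ carriers are blank at every step of the running phase.
\end{lemma}

\begin{proof}
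By Lemma \ref{lem:conn}, the first step makes at least $\gamma n$ connections. A node with bit $0$ becomes a head if it calls another such node, which has probability at least $\eps-o(1)$. A node with bit $1$ becomes a head if it is not called, which has probability at least $1/3$. McDiarmid's inequality now gives (i).

For (ii), fix an address and apply Lemma \ref{lem:conn} in each of the $u$ steps. By (i), at least a fraction $\gamma/4\ge\kappa$ of the remaining nodes find a partner of the required kind each time.

A head is connected in one of these steps with probability at most $2/3$, independently for different steps. So the expected number of marked heads is at most $(2/3)^un$. Since $u/\log m\to\infty$, Markov's inequality gives (iii).

Finally, all members of a track joined it in a single step, through connections with marked heads. Hence the $m$ tracks together contain at most $\gamma n$ of the at least $2\gamma n$ carriers.
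\end{proof}

We assume this event from now on. The \emph{items} of period $k$ are the message $(y_k,c_k)$ and the $\ell/2$ elements of $x_k$. A head holds such an element if it belongs to the head's set $W$. No head loses an item during the period. Put $\beta=\kappa^{3u+3}$.

\begin{lemma}\label{lem:spread}
Suppose that at the end of window $k<J$ each item is held by at least $\beta n$ heads. Let $X$ be a set of at least $n^{0.9}$ heads of one class, determined by the history up to the middle of period $k$. With probability at least $1-\exp(-n^{1/3})$, at least $\kappa^\ell|X|$ members of $X$ are complete at the end of the period.
\end{lemma}

\begin{proof}
Fix an item, and let $N$ be its current number of holders. Suppose that the class with fewer holders has less than $\gamma n/2$ of them. That class then has at least $\gamma n/2$ non-holders, and the other class has at least $N/2$ holders. At every step one class calls while the other listens, so Lemma \ref{lem:conn} gives at least $\gamma N/16$ new holders.

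It follows that after $O(\log(1/\beta))=O(u)$ steps each item has at least $\gamma n/2$ holders in each class. Since $\tau=\ell u$ and $\ell\to\infty$, this happens before the middle of the period.

Now list the items, and consider the next $\ell/2+1\le\ell$ steps after the middle. In the $j$th of them, apply Lemma \ref{lem:conn} to the members of $X$ that hold the first $j-1$ items and the heads of the other class that hold item $j$. At least a fraction $\kappa$ of the former then hold the first $j$ items. A head with all the items is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clock}(c)]
It suffices to show, by induction on $k<J$, that the hypothesis of Lemma \ref{lem:spread} holds in period $k$. Assume that it holds in all earlier periods.

In each earlier period, apply that lemma to the marked heads of each class. We find that every period $k'\le k$ begins with at least $\kappa^{u+\ell+1}n$ marked heads of each class holding the message. (For $k'=0$ this is immediate.) In particular, the message of period $k$ has at least $\beta n$ holders.

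Next let $i\in x_k$, and consider when track $k\tau+i$ was last filled. If $k<q$, it was filled in the set-up phase. By Lemmas \ref{lem:conn} and \ref{lem:setup}(ii), it received at least $\kappa^{2u+2}n/4$ carriers. If $k\ge q$, it was filled in window $k-q$. At that step at least $\gamma n$ blank carriers called, and at least $\kappa^{u+\ell+1}n$ marked heads with the message listened. So it received at least $\kappa^{u+\ell+2}n$ carriers. In both cases it started with at least $\kappa^{2u+3}n$ members.

Since $q\tau=um$, the track passes through $R_0$ at most $u-1$ times between being filled and being read. By \eqref{eq:tracks}, these passages are outside the windows. At each of them at least $\gamma n$ heads listen, so the track keeps at least a fraction $\kappa$ of its members. At step $k\tau+i$, at least a fraction $\kappa$ of the remaining members are connected to heads. Hence at least $\kappa^{2u+3}\kappa^un=\beta n$ heads add $i$ to $W$. This completes the induction.
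\end{proof}

\section{Synchronous upper bound in time $O(\log\log n)$}\label{sec:fast}

In this section $p\in[1/2+\eps,1-\eps]$, and we prove Theorem \ref{thm:main}.

\subsection{The protocol}

Choose an integer $K$ with $(1+\gamma/16)^K\gamma^2/64>1$. Let $w=\gamma4^{-K-1}$, and choose an integer $k_0$ with $\exp(-2k_0\eps^2/9)\le w/2$. These constants depend only on $\eps$.

\paragraph{Estimation phase}
For $k_0$ steps the nodes with bit $0$ call, and each node with bit $1$ counts its connections. It takes \emph{opinion} $0$ if the count exceeds $(1-e^{-1/2})k_0$, and opinion $1$ otherwise.

\paragraph{Filtering phase}
The nodes then start the clock with
\[
J=\big\lceil(K+1)(\lceil L\rceil+1)/\tau\big\rceil\le L.
\]
Heads of class $1$ keep their opinions in the extra register. Heads of class $0$ start without one. The running phase of the clock is divided into \emph{rounds} of $K+1$ steps, and the register also stores the position in the round. In the first $K$ steps of a round, a head without an opinion copies the opinion of a head to which it is connected. In the last step, a head keeps its opinion only if it is connected to a head with the same opinion.

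\paragraph{Pulling phase}
Two rules override all others. A head that has raised the alarm and is connected to a head with an opinion becomes terminal, with that opinion as its belief bit. A node connected to a terminal node becomes terminal with the same belief bit.

\subsection{Analysis}

By Proposition \ref{prop:clock}(a), the protocol has $(1+o(1))\lambda$ states. No node is terminal before the alarm, so the clock runs undisturbed for $J$ periods. Call an opinion \emph{right} if it equals the majority bit, and \emph{wrong} otherwise.

\begin{lemma}\label{lem:filter}
W.h.p., at the end of period $J-1$ no head has a wrong opinion, and at least $\gamma^2n/64$ heads of each class have the right opinion.
\end{lemma}

\begin{proof}
Let $x$ be the fraction of nodes with bit $0$. In each step of the estimation phase, a node with bit $1$ is connected with probability $1-e^{-x}+O(1/n)$, independently for different steps. This differs from $1-e^{-1/2}$ by at least $\eps/3$, with the sign of $x-1/2$. By Hoeffding's inequality, each opinion is wrong with probability at most $w/2$. By McDiarmid's inequality, w.h.p.\ at most $wn$ opinions are wrong.

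We claim that each round starts with at least $\gamma^2n/64$ right opinions and $V\le wn$ wrong ones. This holds for the first round, since there are at least $\gamma n$ heads of class $1$. Assume it for a given round.

A copying step at most doubles the number of wrong opinions, so this number stays below $2^KV\le\gamma n/4$. Suppose that the class with fewer right opinions has less than $\gamma n/4$ of them. Then it has at least $\gamma n/2$ heads without an opinion. As in Lemma \ref{lem:spread}, a copying step multiplies the total number of right opinions by at least $1+\gamma/16$. By the choice of $K$, both classes have at least $\gamma n/4$ right opinions before the last step of the round. By Lemma \ref{lem:conn}, both have at least $\gamma^2n/64$ after it.

In that last step, the number of calls from a wrong head to a wrong listening head is binomial, with mean at most $(2^KV)^2/(4(n-1))$. Each such call saves at most two wrong opinions. By Chernoff's bound, except with probability $\exp(-\Omega(\log^2n))$, the next round starts with
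\[
V'\le\max\{4^KV^2/n,\ 2\log^2n\}\le wn
\]
wrong opinions. This proves the claim. Since copying removes no opinions, it also proves the assertion about right opinions.

The quantity $4^KV/n$ starts below $1/2$, and it is at least squared in each round until $V\le2\log^2n$. This bound is therefore reached within $\lceil L\rceil$ rounds, and it persists. In the following round, the probability that any wrong opinion survives is $O(n^{-1}\log^4n)$. By the choice of $J$, these $\lceil L\rceil+1$ rounds are over by the end of period $J-1$.
\end{proof}

\begin{lemma}\label{lem:pull}
Suppose that at some time at least $f_0n$ nodes are terminal, where $f_0\ge n^{-1/10}$. Then w.h.p.\ all nodes are terminal after $O(\log(1/f_0)+L)$ further steps.
\end{lemma}

\begin{proof}
Group the steps in pairs. Every non-terminal node is due to call at least once in each pair, and terminal nodes listen. Let $f$ be the fraction of terminal nodes at the start of a pair, and let $g=1-f$.

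In one of the two steps, at least $gn/2$ of the non-terminal nodes are due to call. Either half of them have already become terminal, or Lemma \ref{lem:conn} applies to the other half. So while $g\ge0.01$, the pair increases $f$ by at least $fg/16$. Hence $g<0.01$ after $O(1+\log(1/f_0))$ pairs.

A call makes its caller terminal unless the target is non-terminal or is called by another node. This has conditional probability at most $2gn/(n-1)\le3g$. Apply McDiarmid's inequality in each of the two steps, to the nodes making their first call of the pair. With superpolynomially small failure probability, the new value of $g$ is at most $3g^2+n^{-2/5}$. This is at most $4g^2$ when $g\ge n^{-1/5}$. Hence $g<n^{-1/5}$ after $\lceil L\rceil$ more pairs.

After six further pairs, the expected number of non-terminal nodes is at most $n(3n^{-1/5})^6=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
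By Proposition \ref{prop:clock}(b) and Lemma \ref{lem:filter}, w.h.p.\ all wrong opinions disappear before any node becomes terminal. Then every terminal node has the majority bit.

By Proposition \ref{prop:clock}(c), w.h.p.\ at least $\kappa^\ell\gamma n$ heads of class $1$ raise the alarm. By Lemmas \ref{lem:conn} and \ref{lem:filter}, at least $\kappa^\ell\gamma^3n/256$ of them become terminal in the next step. By Lemma \ref{lem:pull}, the total number of steps is at most
\[
k_0+(u+2)+J\tau+O(\ell+L)=O(L).\qedhere
\]
\end{proof}

\section{Synchronous upper bound for an arbitrary advantage}\label{sec:exact}

In this section $p\in(1/2,1-\eps]$, and we prove Theorem \ref{thm:exact}.

\subsection{The protocol}

Let $J$ be the largest integer with $(\gamma/4)^{2^J}\ge n^{-1/20}$, so that $1\le J\le L$. Define the constants
\[
\eta=\frac{\log(5/3)}{80\log(4/\gamma)},\qquad r=\lceil5/\eta\rceil.
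\]
The nodes run the clock with parameter $J$. At the start of the running phase every head is a \emph{voter} and a \emph{candidate}. The first three rules below need only a bounded register.
\begin{enumerate}
\item When two voters are connected, both cease to be voters. Note that they have opposite initial bits.
\item In the first step of each period, a candidate remains a candidate only if it is connected to another candidate. A candidate that raises the alarm becomes a \emph{sentinel} permanently.
\item A voter that is connected to a sentinel in $r$ consecutive steps becomes terminal, with its initial bit as belief bit.
\item A node connected to a terminal node becomes terminal with the same belief bit.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:sentinel}
W.h.p.\ at most $n^{1-\eta}$ sentinels are ever created, and at the end of period $J-1$ each class contains one.
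\end{lemma}

\begin{proof}
After $j\ge1$ applications of the test in rule 2, the two classes have the same number $\alpha_jn$ of candidates. The two class sizes have product at most $n^2/4$, so w.h.p.\ $\gamma^2/4\le\alpha_1\le0.3$. As long as $\alpha_j\ge n^{-1/20}$, Lemma \ref{lem:conn} and Chernoff's bound give $\alpha_j^2/4\le\alpha_{j+1}\le2\alpha_j^2$, with superpolynomially small failure probability. By induction,
\[
4(\gamma/4)^{2^j}\le\alpha_j\le\tfrac12(3/5)^{2^{j-1}}\qquad(1\le j\le J).
\]
The maximality of $J$ gives $2^J>(\log n)/(40\log(4/\gamma))$. Hence $n^{-1/20}\le\alpha_J\le n^{-\eta}/2$.

The upper bound limits the number of sentinels. The $J$th test takes place in the first step of period $J-1$, so Proposition \ref{prop:clock}(c) applies to the remaining candidates of each class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The bound on the number of states is Proposition \ref{prop:clock}(a). Assume the event of Lemma \ref{lem:sentinel}.

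Whether it calls or listens, a head is connected to a sentinel in a given step with conditional probability at most $2n^{-\eta}$. So the probability that rule 3 is used in the first $n^3$ steps is at most $n^4(2n^{-\eta})^r=O(1/n)$.

The carriers include equally many nodes of each initial bit, and rule 1 removes one voter of each class. Thus the majority class has strictly more voters than the other. While both classes have voters and no node is terminal, rule 1 is used in each step with conditional probability at least $1/(3n)$. It can be used at most $n/2$ times. By Markov's inequality, w.h.p.\ the minority voters are gone within $n^3$ steps. Then every terminal node has the majority bit.

At least one voter remains, and the opposite class contains a sentinel. In any block of $r$ steps these two are connected at every step with conditional probability at least $(3n)^{-r}$. So w.h.p.\ a terminal node appears within $n^{r+1}$ more steps. After that, every other node is connected to it with conditional probability at least $1/(3n)$ in each pair of steps, until it becomes terminal. W.h.p.\ all nodes are terminal $n^2$ steps later.
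\end{proof}

\section{Asynchronous upper bound for $s=\log\log n+O(1)$}\label{sec:async}

In this section $p\in(1/2,1-\eps]$, and we prove Proposition \ref{prop:async}. The plan is that of Section \ref{sec:exact}, but now each squaring takes a state of its own, as in \cite{GS18,GGS26}.

\subsection{The protocol}

Let $\theta_k=\frac12(0.8)^{2^{k-1}}$, so that $\theta_1=0.4$ and $\theta_{k+1}=2\theta_k^2$. Let $h$ be the least index with $\theta_h\le n^{-0.1}$. Then $h\le L+1$ and $\theta_h\ge n^{-0.2}$.

There are two voter states, two terminal states, and \emph{levels} $0,\dots,h+50$. This makes $h+55\le L+56$ states. Every node starts as a voter for its initial bit, and non-terminal nodes call at every ring. A node that calls a terminal node copies its state. Otherwise the following rules apply, and in all remaining cases nothing changes.
\begin{enumerate}
\item Two connected voters with opposite bits both move to level $0$.
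\item A caller at level $k<h+50$ moves to level $k+1$ if its target is at level $\min\{k,h\}$, and to level $0$ otherwise.
\item A caller at level $h+50$ whose target is a voter becomes terminal with that voter's bit.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:delay}
W.h.p.\ no node reaches level $h+50$ before time $n^3$.
\end{lemma}

\begin{proof}
W.h.p.\ there are at most $2n^4$ rings before time $n^3$. Let $N_k$ be the number of nodes at level $k$. For $1\le k\le h$, it increases by one at rate at most $N_{k-1}^2/n$, and decreases by one at rate $N_k$.

Stop the process when $N_k>\theta_kn$ for some $1\le k\le h$. Before that time, whenever $N_k\ge0.975\,\theta_kn$, the ratio of its upward rate to its downward rate is at most $0.96$. For $k\ge2$ this holds because $\theta_{k-1}^2=\theta_k/2$. For $k=1$ it holds because $N_0\le0.61n$ and $0.61^2/0.39<0.96$.

Thus $0.96^{-N_k}$ is a supermartingale during each excursion above $0.975\,\theta_kn$. Such an excursion exceeds $\theta_kn$ with probability at most $\exp(-\Omega(n^{0.8}))$. By a union bound, w.h.p.\ the process is not stopped before time $n^3$.

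Until it is stopped, a call finds a node at level $h$ with conditional probability at most $2n^{-0.1}$. A node arriving at level $h$ needs $50$ such calls in a row to reach level $h+50$. The lemma follows since $2n^4(2n^{-0.1})^{50}=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:async}]
While voters of both kinds exist, rule 1 is used at rate at least $1/n$. It is used at most $n/2$ times. By Markov's inequality and Lemma \ref{lem:delay}, w.h.p.\ the minority voters disappear before any node becomes terminal. At that point at least one majority voter remains, and at least $2\eps n$ nodes are at levels. Every terminal node created later has the majority bit.

From any such configuration, a finite sequence of calls makes all nodes terminal. If no node is at level $h+50$, send $h+2$ nodes to level $0$ by letting them call a voter. Place $h+1$ of them at levels $0,1,\dots,h$ in turn, each climbing by calls to those already placed. The last one can then climb to level $h+50$. A node at that level calls a voter and becomes terminal, and all other nodes call it. If a terminal node already exists, only the last calls are needed. Since the process is a finite Markov chain, almost surely all nodes eventually become terminal.
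\end{proof}

Corollary \ref{cor} follows from Theorem \ref{thm:lower}, Theorem \ref{thm:exact} and Proposition \ref{prop:async}, since terminal states are aware.

\end{document}
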